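# A Single Run of ADMM Certifies Every Infeasible Convex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly infeasible convex problem, the differences of successive multipliers of the alternating direction method of multipliers (ADMM) converge to the normal of a strongly separating hyperplane. A weakly infeasible problem has no such hyperplane. Its exact certificates are facial reduction sequences, which are usually computed by solving one auxiliary problem per vector. We show that the running sums of the multipliers from one run of unmodified ADMM contain a whole such sequence. For every infeasible system $Ax\in\mathcal C$ with $\mathcal C\subseteq\mathbf R^m$ closed and convex, and with zero objective, it is obtained by repeatedly taking a cluster point of the normalized sums and projecting it out. For a convex quadratic objective that is bounded below on the feasible set, and with no duality gap, the same procedure certifies either infeasibility or the optimal value. With a duality gap, an infeasible and a feasible problem can have identical iterates.

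For feasibility problems, the sums also prove at each iteration a lower bound on the norm of every feasible point. In the worst case over all dimensions, this bound is optimal up to a constant factor among deterministic methods based on projections. For semidefinite feasibility problems, we determine the slowest possible rate of divergence and approximate an exact certificate from finitely many iterates.

## 1 Introduction

A solver that declares a problem infeasible should support the claim with evidence that can be checked independently. Banjac, Goulart, Stellato, and Boyd [BGSB19] showed how ADMM can do so for problems with quadratic objectives and conic constraints. The differences of successive iterates converge, and a nonzero limit certifies strong infeasibility of the primal or the dual problem. Their analysis was extended to general closed convex sets in [BL21]. Related certificates and rates for the primal-dual hybrid gradient method on linear programs are given in [ADLL24]. Upper and lower complexity bounds for approximating the limit, when it is an attained displacement, are given in [PR23].

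These results do not cover *weak* infeasibility, where the constraints cannot be satisfied but can be violated arbitrarily little. In [BGSB19, §6.3], ADMM is applied to an infeasible semidefinite program (SDP) on which all differences and residuals tend to zero. Liu, Ryu, and Yin [LRY19] recognize this situation from iterates that diverge while their differences vanish, but obtain a separating vector only in the strongly infeasible case. As noted in [BGSB19], a large iterate is only an indication of infeasibility, and divergence can be slow.

Exact certificates of weak infeasibility do exist. They come from facial reduction [BW81, Ram97, LP18] and consist of several vectors, each of which confines the feasible points to a smaller face of the constraint set. The algorithms in [PFA17, LMT21] find these vectors one at a time, solving a new problem for each. Cluster points of normalized fixed-point iterates are studied in [Ryu18], but a single direction cannot certify a weakly infeasible SDP.

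In this paper we show that one run of ADMM suffices if its multipliers are summed rather than differenced. The constraint set is any nonempty, closed, and convex subset of $\mathbf R^m$.

- **Exact certificates (Theorem 5.2).** With zero objective, the sums yield a complete facial reduction certificate for every infeasible problem. With a convex quadratic objective, they certify infeasibility or the optimal value whenever the primal and dual values agree and exceed $-\infty$. This includes every strongly convex objective, and no Lagrange multiplier need exist. The vectors are obtained as cluster points.
- **Guarantees at each iteration (Theorems 5.1 and 5.4).** With zero objective and a cold start, the $k$-th sum proves that no feasible point has norm below half the norm of the iterate. We determine the growth of the iterates on each problem up to a constant factor. When the dimension is unrestricted, no deterministic method using $k$ projections has a worst-case guarantee of better order.
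- **Semidefinite feasibility (Proposition 5.1 and Theorem 5.3).** We find the slowest rate of divergence for each matrix order, and approximate an exact certificate and its faces from the first $k$ iterates.
- **An obstruction (Theorem 6.1).** There is an infeasible SDP with a duality gap whose iterates coincide with those of a feasible conic program. Some assumption on the objective is therefore necessary.

Several ingredients are known. Lemma 5.1 is the usual ergodic inequality for ADMM [HY12] with its final squared distance retained. This term is also kept in [RLY19], where objective values are analyzed under strong duality. Aggregating cuts into a certificate is the idea behind [NOR10], and reading an approximate Farkas vector as a norm bound goes back to [TY98]. Unbounded sequences are resolved into orthogonal directions in [DST22]. Other borrowed arguments are credited where they are used.

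Sections 2–4 fix the notation, the certificates, and the algorithm. Section 5 contains the main results, Section 6 gives examples that show their limits, and Section 7 concludes.

## 2 Notation

For a nonempty, closed, and convex set $\mathcal C$, we write $\Pi_{\mathcal C}$, $\operatorname{dist}_{\mathcal C}$, $S_{\mathcal C}$, and $N_{\mathcal C}$ for its projection, distance function, support function, and normal cone. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$. The space $\mathbf S^\nu$ of symmetric matrices of order $\nu$ carries the trace inner product, and $\mathbf S^\nu_+$ is its positive semidefinite cone. For a sequence we set $\delta s^{k+1}:=s^{k+1}-s^k$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem and on the parameters of the algorithms, but not on the iteration counter.

## 3 Problem Description

We consider the problem

$$
\text{minimize}\quad f(x):=\tfrac12x^TPx+q^Tx\qquad\text{subject to}\quad Ax\in\mathcal C, \tag{1}
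$$

where $P\in\mathbf S^n_+$, $q\in\mathbf R^n$, $A\in\mathbf R^{m\times n}$, and $\mathcal C\subseteq\mathbf R^m$ is nonempty, closed, and convex. It is a *feasibility problem* if $f=0$. Its optimal value is $p^\star$, with $p^\star=+\infty$ if it is infeasible. The dual function and dual value are

$$
g(y):=\inf_{x\in\mathbf R^n,\ z\in\mathcal C}\{f(x)+\langle y,Ax-z\rangle\},\qquad d^\star:=\sup_y g(y)\le p^\star .
$$

Let $\gamma:=\inf_x\operatorname{dist}_{\mathcal C}(Ax)$. An infeasible problem is *strongly* infeasible if $\gamma>0$, and *weakly* infeasible otherwise.

### 3.1 Exact Certificates

Given $w_1,\dots,w_r\in\mathbf R^m$ with $r\ge0$, set $\mathcal C_0:=\mathcal C$ and $\mathcal C_i:=\mathcal C_{i-1}\cap w_i^\perp$. The vectors form a *reducing sequence* if, for $i=1,\dots,r$,

$$
A^Tw_i=0\qquad\text{and}\qquad\langle w_i,z\rangle\le0\quad\text{for all }z\in\mathcal C_{i-1}. \tag{2}
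$$

Each $\mathcal C_i$ is then a face of $\mathcal C$, possibly empty.

**Proposition 3.1.** Let $w_1,\dots,w_r$ be a reducing sequence.

(i) If $\mathcal C_r=\emptyset$, then problem (1) is infeasible.

(ii) If $\bar y\in\mathbf R^m$ and $\ell\in\mathbf R$ satisfy

$$
f(x)+\langle\bar y,Ax-z\rangle\ge\ell\qquad\text{for all }x\in\mathbf R^n,\ z\in\mathcal C_r, \tag{3}
$$

then $p^\star\ge\ell$.

*Proof.* Each $w_i$ is orthogonal to the range of $A$, so $Ax\in\mathcal C_r$ for every feasible $x$. This gives (i), and taking $z=Ax$ gives (ii). □

In case (i) we call the sequence an *exact certificate of infeasibility*. For a translated cone $\mathcal C=b+\mathcal K$, it is the certificate of [LP18]. If (3) holds with $\ell=p^\star$ and $x^\star$ is optimal, then $(x^\star,Ax^\star)$ minimizes the left-hand side of (3). Hence

$$
Px^\star+q+A^T\bar y=0,\qquad \bar y\in N_{\mathcal C_r}(Ax^\star),
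$$

which are the usual optimality conditions with $\mathcal C_r$ in place of $\mathcal C$.

### 3.2 Certified Radius

Let $\sigma,\rho>0$ be the penalty parameters of the algorithm. For $s=(x,v)\in\mathbf R^n\times\mathbf R^m$ we use the norm

$$
\|s\|^2:=(\sigma/\rho)\|x\|^2+\|v\|^2
$$

and its inner product. We write $s_x:=(x,Ax)$ and $\|x\|_A:=\|s_x\|$.

Every feasible $x$ satisfies $\langle y,Ax\rangle\le S_{\mathcal C}(y)$ for every $y$. A vector $y$ therefore proves that all feasible points satisfy $\|x\|_A\ge\operatorname{rad}(y)$, where

$$
\operatorname{rad}(y):=\inf\{\|x\|_A:\langle y,Ax\rangle\le S_{\mathcal C}(y)\}.
$$

If $S_{\mathcal C}(y)<0$, then

$$
\operatorname{rad}(y)=\frac{-S_{\mathcal C}(y)}{\|M^{-1/2}A^Ty\|},\qquad M:=(\sigma/\rho)I+A^TA. \tag{4}
$$

The certificates of primal infeasibility in [BGSB19] are the vectors of infinite radius.

We measure infeasibility by the *profile* $\varphi$ and the associated function $E$:

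$$
\varphi(R):=\min_{\|x\|_A\le R}\operatorname{dist}_{\mathcal C}(Ax),
$$

$$
E(k):=\min_x\{\|x\|_A+k\operatorname{dist}_{\mathcal C}(Ax)\}=\min_{R\ge0}\{R+k\varphi(R)\}.
$$

The profile is nonincreasing and $1$-Lipschitz. For an infeasible problem it is positive everywhere, by compactness. Since $E(k)\ge\min\{R,k\varphi(R)\}$ for every $R$, we have $E(k)\to\infty$ exactly when the problem is infeasible.

## 4 Alternating Direction Method of Multipliers (ADMM)

We use the method of [BGSB19] in its Douglas-Rachford form. The only addition is the running sum $Y^k$, which does not affect the iteration.

---

**Algorithm 1** ADMM with summed multipliers.

**given** $s^0=(x^0,v^0)$, $\rho>0$, $\sigma>0$, $\alpha\in\,]0,2[$, and $Y^0=0$

**for** $k=0,1,\dots$

1. $z^k\leftarrow\Pi_{\mathcal C}(v^k)$ and $y^k\leftarrow\rho(v^k-z^k)$
2. $\tilde x^k\leftarrow\operatorname{argmin}_x\ f(x)+\frac\sigma2\|x-x^k\|^2+\frac\rho2\|Ax-2z^k+v^k\|^2$
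3. $x^{k+1}\leftarrow x^k+\alpha(\tilde x^k-x^k)$ and $v^{k+1}\leftarrow v^k+\alpha(A\tilde x^k-z^k)$
4. $Y^{k+1}\leftarrow Y^k+y^k$

---

We write $s^k=(x^k,v^k)$ and $s^{k+1}=Ts^k$. Initializing [BGSB19, Alg. 1] at zero corresponds to $s^0=\alpha s_{\hat x}$ with $\hat x=-(P+\sigma I+\rho A^TA)^{-1}q$. We call this the *cold start*. For a feasibility problem it is $s^0=0$.

**Fact 4.1** ([BGSB19, Fact 4.1 and Lem. 5.1]). The operator $T$ is averaged, and hence nonexpansive. The sequences $s^k/k$ and $\delta s^k$ converge to the same limit. If $T$ has a fixed point, then $s^k$ converges to one.

A fixed point satisfies $A\tilde x=z\in\mathcal C$, so there is none if the problem is infeasible. In that case

$$
\|s^k\|\to\infty. \tag{5}
$$

Indeed, a bounded subsequence would force $\delta s^k\to0$ by Fact 4.1, and its cluster points would be fixed points.

Step 1 gives $y^k\in N_{\mathcal C}(z^k)$. The optimality condition of step 2 and the updates in step 3 give

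$$
\nabla f(\tilde x^k)+A^Ty^k+\alpha^{-1}\left(\sigma\,\delta x^{k+1}+\rho A^T\delta v^{k+1}\right)=0, \tag{6}
$$

$$
s_{\tilde x^k}+(0,y^k/\rho)=s^k+\alpha^{-1}\delta s^{k+1}. \tag{7}
$$

The averages $\bar x^k:=\frac1k\sum_{j<k}\tilde x^j$ and $\bar z^k:=\frac1k\sum_{j<k}z^j\in\mathcal C$ satisfy

$$
v^k-v^0=\alpha k\,(A\bar x^k-\bar z^k). \tag{8}
$$

## 5 Asymptotic Behavior of the Summed Multipliers

Our starting point is the following inequality.

**Lemma 5.1.** For all $k\ge1$, $x\in\mathbf R^n$, and $z\in\mathcal C$,

$$
kf(x)+\langle Y^k,Ax-z\rangle\ \ge\ kf(\bar x^k)+\frac{\rho}{2\alpha}\left(\|s^k-s_x\|^2-\|s^0-s_x\|^2\right). \tag{9}
$$

*Proof.* Since $y^j\in N_{\mathcal C}(z^j)$, we have

$$
\begin{aligned}
\langle y^j,Ax-z\rangle&\ge\langle y^j,Ax-z^j\rangle\\
&=\langle A^Ty^j,x-\tilde x^j\rangle+\alpha^{-1}\langle y^j,\delta v^{j+1}\rangle\\
&=\langle\nabla f(\tilde x^j),\tilde x^j-x\rangle+\frac\rho\alpha\left\langle\delta s^{j+1},\,s^j+\alpha^{-1}\delta s^{j+1}-s_x\right\rangle,
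\end{aligned}
$$

where the last equality uses (6) and (7). The first term is at least $f(\tilde x^j)-f(x)$ by convexity. The inner product in the second term equals

$$
\tfrac12\|s^{j+1}-s_x\|^2-\tfrac12\|s^j-s_x\|^2+\left(\alpha^{-1}-\tfrac12\right)\|\delta s^{j+1}\|^2 .
$$

Drop the last summand, which is nonnegative, sum over $j<k$, and apply Jensen's inequality. □

The first consequence is that the size of an iterate can be turned into a proof.

**Theorem 5.1 (Certified radius).** Let $f=0$ and $s^0=0$. For every $k\ge1$:

(i) $\operatorname{rad}(Y^k)\ge\max\{\tfrac12\|s^k\|,\ \alpha k\gamma\}$.

(ii) $\frac\alpha3E(k)\le\max_{j\le k}\|s^j\|\le2E(k)$.

In particular, $\max_{j\le k}\operatorname{rad}(Y^j)\ge\frac\alpha6E(k)$, and $\operatorname{rad}(Y^k)\to\infty$ if and only if the problem is infeasible.

*Proof.* (i): Suppose that $\langle Y^k,Ax\rangle\le S_{\mathcal C}(Y^k)$. Taking the infimum over $z$ in (9) gives $\|s^k-s_x\|\le\|s_x\|$. Hence $\|s_x\|\ge\frac12\|s^k\|$. By (8), we also have

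$$
\|s_x\|\ge\|v^k-Ax\|=\alpha k\left\|A\left(\bar x^k-\tfrac1{\alpha k}x\right)-\bar z^k\right\|\ge\alpha k\gamma .
$$

(ii): Let $\mathcal U:=\{s_x:x\in\mathbf R^n\}$. Since $f=0$, equation (6) says that

$$
(0,y^j/\rho)+\alpha^{-1}\delta s^{j+1}\in\mathcal U^\perp. \tag{10}
$$

Together with (7), this gives $s_{\tilde x^j}=\Pi_{\mathcal U}(s^j+2\alpha^{-1}\delta s^{j+1})$. Put $B:=\max_{j\le k}\|s^j\|$. Summing over $j<k$ yields

$$
k\|\bar x^k\|_A\le(k-1+2/\alpha)B\le2kB/\alpha .
$$

By (8), $k\operatorname{dist}_{\mathcal C}(A\bar x^k)\le B/\alpha$. Thus $E(k)\le3B/\alpha$.

For the upper bound, consider one step taken from a point $s_x$, with multiplier $y$ and increment $\delta s=Ts_x-s_x$. The vectors $\alpha^{-1}\delta s$ and $(0,y/\rho)$ have their difference in $\mathcal U$ by (7), and their sum in $\mathcal U^\perp$ by (10). They therefore have equal norms, which means that $\|Ts_x-s_x\|=\alpha\operatorname{dist}_{\mathcal C}(Ax)$. Nonexpansiveness now gives

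$$
\|s^j\|\le\|T^j0-T^js_x\|+\|T^js_x-s_x\|+\|s_x\|\le2\|x\|_A+\alpha j\operatorname{dist}_{\mathcal C}(Ax).
$$

Minimizing over $x$ proves (ii).

Finally, infeasibility implies $\operatorname{rad}(Y^k)\to\infty$ by (i) and (5), while the norm of a feasible point bounds every radius. □

Part (ii) is a discrete counterpart of the comparison between contraction semigroups and $K$-functionals in nonlinear interpolation theory [Bré73].

### 5.1 Optimality and Infeasibility Certificates

The components of $Y^k$ can grow at different rates. Algorithm 2 separates them, starting with the fastest. Whenever it asks for a cluster point, any choice is allowed.

---

**Algorithm 2** Deflation of a sequence $\{u^k\}$ in $\mathbf R^m$.

**for** $r=0,1,\dots$

1. If $\mathcal C_r=\emptyset$, **return** $w_1,\dots,w_r$.
2. Let $Q_r$ be the orthogonal projector onto $\{w_1,\dots,w_r\}^\perp$.
3. If $\{Q_ru^k\}$ has a cluster point $\bar y$, **return** $w_1,\dots,w_r$ and $\bar y$.
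4. Otherwise, let $w_{r+1}$ be a cluster point of $\{Q_ru^k/\|Q_ru^k\|\}$.

---

**Lemma 5.2.** Let $\ell\in\mathbf R\cup\{+\infty\}$ and suppose that

$$
\liminf_{k\to\infty}\ \left(f(x)+\langle u^k,Ax-z\rangle\right)\ge\ell\qquad\text{for all }x\in\mathbf R^n,\ z\in\mathcal C. \tag{11}
$$

Then Algorithm 2 returns a reducing sequence of length at most $m-\operatorname{rank}A$. If it stops in step 3, then $\ell$ is finite and (3) holds.

*Proof.* Suppose that $w_1,\dots,w_r$ is an orthonormal reducing sequence and that $\mathcal C_r\ne\emptyset$. For $z\in\mathcal C_r$, the vector $Ax-z$ is orthogonal to each $w_i$. For such $z$, we may therefore replace $u^k$ by $Q_ru^k$ in (11).

If $Q_ru^k$ has a cluster point $\bar y$, passing to the limit along a subsequence gives (3). Its left-hand side is finite, so $\ell$ is finite.

Otherwise $\|Q_ru^k\|\to\infty$. Dividing by this norm gives

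$$
\langle w_{r+1},Ax-z\rangle\ge0\qquad\text{for all }x\in\mathbf R^n,\ z\in\mathcal C_r .
$$

Since $\mathcal C_r$ is nonempty and $x$ is arbitrary, this implies (2) for $i=r+1$. The unit vector $w_{r+1}$ is orthogonal to its predecessors. All these vectors lie in the null space of $A^T$, which bounds their number. □

**Theorem 5.2 (Exact certificates).** Run Algorithm 1 from any $s^0$.

(i) If $f=0$ and the problem is infeasible, then deflation of $\{Y^k\}$ returns an exact certificate of infeasibility.

(ii) Suppose that $p^\star=d^\star>-\infty$, as is the case whenever $P\succ0$. If the problem is infeasible, then deflation of $\{Y^k/k\}$ returns an exact certificate of infeasibility. Otherwise it returns a reducing sequence and a multiplier satisfying (3) with $\ell=p^\star$.

(iii) Suppose that $d^\star>-\infty$ and that $E(k)/\sqrt k$ is unbounded. Then $\|s^k\|^2/k\to\infty$ along a subsequence. Deflation of $\{Y^k/k\}$ along any such subsequence returns an exact certificate of infeasibility.

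*Proof.* (i): By (9) and (5), condition (11) holds for $u^k=Y^k$ with $\ell=+\infty$. By Lemma 5.2, the algorithm stops in step 1.

(ii): Fix $y$ with $g(y)>-\infty$. The definition of $g$ and (8) give

$$
f(\bar x^k)\ge g(y)-\frac1{\alpha k}\langle y,v^k-v^0\rangle .
$$

Substitute this into (9) and complete the square. With $\hat s:=(x,Ax+y/\rho)$, we obtain

$$
f(x)+\langle Y^k/k,Ax-z\rangle\ge g(y)+\frac{\rho}{2\alpha k}\left(\|s^k-\hat s\|^2-\|s^0-\hat s\|^2\right). \tag{12}
$$

The lower limit of the left-hand side is thus at least $g(y)$. Taking the supremum over $y$ proves (11) with $\ell=d^\star=p^\star$. If $p^\star=+\infty$, the algorithm cannot stop in step 3. If $p^\star$ is finite, it cannot stop in step 1, by Proposition 3.1. The assertion about $P\succ0$ is Lemma A.1 of the Appendix.

(iii): From $\tilde x^j=x^j+\alpha^{-1}\delta x^{j+1}$ and (8) we get

$$
E(k)\le\|\bar x^k\|_A+k\operatorname{dist}_{\mathcal C}(A\bar x^k)=O\Big(\max_{0\le j\le k}\|s^j\|\Big).
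$$

Hence $\|s^k\|^2/k$ is unbounded. Along a subsequence on which it tends to infinity, (12) gives (11) with $\ell=+\infty$. □

### 5.2 Semidefinite Feasibility Problems

Throughout this subsection $f=0$, $s^0=0$, and the problem is infeasible. We identify $\mathbf R^m$ with $\mathbf S^\nu$ and take $\mathcal C=b+\mathbf S^\nu_+$.

Each nonempty set $\mathcal C_i$ generated by a reducing sequence has the form $b+\{X\succeq0:X=G_iXG_i\}$, where $G_i$ is an orthogonal projector on $\mathbf R^\nu$ and $G_0=I$. The inequality in (2) reads

$$
G_{i-1}w_iG_{i-1}\preceq0,\qquad\langle b,w_i\rangle\le0 .
$$

If $\langle b,w_i\rangle<0$, then $\mathcal C_i=\emptyset$. Otherwise $G_i$ projects onto the kernel of the compression of $w_i$ to the range of $G_{i-1}$. We write $D_i:=G_{i-1}-G_i$.

Let $d+1$ be the least length of an exact certificate, so that $d=0$ corresponds to strong infeasibility. In a shortest certificate, each of the first $d$ vectors lowers the rank of the projector. Moreover $G_d\neq0$, since otherwise $w_{d+1}+tw_d$ with $t$ large could replace the last two vectors. Hence $d\le\nu-1$.

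**Proposition 5.1.** There is $c>0$ such that $E(k)\ge c\,k^{2^{-d}}$ for all $k\ge1$. Consequently,

$$
\max_{j\le k}\operatorname{rad}(Y^j)\ge\tfrac12\max_{j\le k}\|s^j\|\ge\tfrac{\alpha c}6\,k^{2^{-d}}\ge\tfrac{\alpha c}6\,k^{2^{1-\nu}} .
$$

*Proof.* We follow the argument behind Sturm's error bound [Stu00]. Take a shortest certificate, write $E=E(k)$, and let $x$ attain this minimum. The matrix $X:=\Pi_{\mathcal C}(Ax)-b\succeq0$ equals $Ax-b+O(E/k)$. Since $E\ge E(1)>0$, we have $\|X\|=O(E)$.

We claim that $t_i:=\|X-G_iXG_i\|=O(Ek^{-2^{-i}})$ for $0\le i\le d$. This is clear for $i=0$. For $i\ge1$ we have $\langle w_i,X\rangle=O(E/k)$, and $-G_{i-1}w_iG_{i-1}$ dominates a positive multiple of $D_i$. Therefore

$$
\operatorname{tr}(D_iXD_i)=O(E/k+t_{i-1})=O(Ek^{-2^{1-i}}).
$$

The claim follows from $\|D_iX\|^2\le\|X\|\operatorname{tr}(D_iXD_i)$ and $t_i\le t_{i-1}+2\|D_iX\|$.

Since $\langle w_{d+1},G_dXG_d\rangle\le0$, we conclude that

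$$
0<-\langle b,w_{d+1}\rangle=\langle w_{d+1},X\rangle+O(E/k)\le O(Ek^{-2^{-d}}).
$$

This bounds $E$ from below, and Theorem 5.1 gives the rest. □

We next replace the cluster points in Algorithm 2 by a finite computation. A *candidate* consists of orthonormal matrices $w_1,\dots,w_r$ and orthogonal projectors $I=G_0\succeq\dots\succeq G_{r-1}$. Its *error* is the largest of the numbers

$$
\|A^Tw_i\|\ \ (i\le r),\qquad|\langle b,w_i\rangle|,\ \ \|G_iw_iG_{i-1}\|\ \ (i<r),\qquad\lambda_{\max}(G_{r-1}w_rG_{r-1}).
$$

Its *margin* is the smallest of the numbers

$$
-\langle b,w_r\rangle,\qquad\lambda_{\min}(I-D_i-D_iw_iD_i)\ \ (i<r).
$$

A candidate with zero error and positive margin is an exact certificate, and its projectors describe the faces $\mathcal C_i$. Since an arbitrarily small eigenvalue can change a face, we seek an approximation whose distance from an exact certificate is small compared with the margin.

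For $t\ge1$, let $j\le t$ maximize $\|s^j\|$, and set $p^t:=Y^j/(-\langle b,Y^j\rangle)$. Then

$$
p^t\preceq0,\qquad\langle b,p^t\rangle=-1,\qquad\|p^t\|=O(t),\qquad\|A^Tp^t\|=O(t^{-2^{1-\nu}}). \tag{13}
$$

To see this, note that (9) with $x=0$ and $z=b$ gives $-\langle b,Y^j\rangle\ge\frac{\rho}{2\alpha}\|s^j\|^2$, where $\|s^j\|\ge\frac\alpha3E(1)>0$. For $i<j$ we have $y^i\preceq0$ and $\|y^i\|\le\rho(\|s^j\|+\|b\|)$. This proves the first three properties. The fourth follows from (4), Theorem 5.1(i), and Proposition 5.1.

Algorithm 3 applies the Gram-Schmidt process to a few of these matrices, in reverse chronological order.

---

**Algorithm 3** Deflation after $k$ iterations.

**given** an integer $\kappa\ge2$, set $L=(\nu+4)^{m+1}$, $\varepsilon_l=k^{-\kappa^{l-L}}$ for $0\le l\le L$, and $(a,h)=(0,L)$

**for** $i=1,2,\dots$

1. With $t=\lfloor1/\varepsilon_{h-1}\rfloor$, set $\hat p\leftarrow p^t-\sum_{j<i}\langle p^t,w_j\rangle w_j$ and $w_i\leftarrow\hat p/\|\hat p\|$.
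2. If $\|\hat p\|\le1/\varepsilon_{h-3}$, **return** the candidate of length $i$ and $\mu=\varepsilon_{h-3}$.
3. Set $\Delta\leftarrow(h-a)/(\nu+4)$. Choose $a'\in\{a,a+\Delta,\dots,a+\nu\Delta\}$ such that the compression of $-w_i$ to the range of $G_{i-1}$ has no eigenvalue in $]\varepsilon_{a'+\Delta},\varepsilon_{a'}[$.
4. Let $G_i$ project onto the span of its eigenvectors with eigenvalue at most $\varepsilon_{a'+\Delta}$, and set $(a,h)\leftarrow(a',a'+\Delta)$.

---

**Theorem 5.3 (Finite extraction).** Consider an infeasible semidefinite feasibility problem with a cold start. For every sufficiently large $\kappa$, and then for all sufficiently large $k$, Algorithm 3 stops after at most $m$ passes with $\mu\le k^{-\kappa^{-L}}$. Its output lies within distance $\mu^2$ of an exact certificate that has margin at least $\mu/4$ and projectors of the same ranks.

*Proof.* Take $\kappa\ge2^{\nu-1}$. Note that $\varepsilon_{l+1}=\varepsilon_l^\kappa$ and that $\varepsilon_0\to0$ as $k\to\infty$. We show that the following hold at the start of each pass $i\le m+1$:

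(a) $0\le a<h\le L$ and $h-a=(\nu+4)^{m+2-i}$.

(b) For $j<i$, the quantities $A^Tw_j$, $\langle b,w_j\rangle$, and $G_jw_jG_{j-1}$ are $O(\varepsilon_h)$.

(c) For $j<i$, we have $-D_jw_jD_j\succeq\varepsilon_aD_j$.

They hold for $i=1$. Assume that they hold at pass $i$. By (13), the coefficients $\langle p^t,w_j\rangle$ are $O(1/\varepsilon_{h-1})$, and $A^Tp^t=O(\varepsilon_{h-2})$. We also have $\varepsilon_h/\varepsilon_{h-1}\le\varepsilon_{h-1}$, and $G_{i-1}w_jG_{i-1}=O(\varepsilon_h)$ by (b). It follows that

$$
A^T\hat p=O(\varepsilon_{h-2}),\qquad\langle b,\hat p\rangle=-1+O(\varepsilon_{h-1}),\qquad G_{i-1}\hat p\,G_{i-1}\preceq O(\varepsilon_{h-1})I. \tag{14}
$$

For large $k$ we therefore have $\langle b,\hat p\rangle\le-\frac12$ and $\|\hat p\|\ge1/(2\|b\|)$. Thus $w_i$ is well defined and satisfies the first and third estimates in (14). Pass $m+1$ cannot be reached, since it would give $\hat p=0$.

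Suppose that the algorithm does not stop in step 2. Then $\langle b,w_i\rangle=O(\varepsilon_{h-3})$. The $\nu+1$ intervals in step 3 are disjoint, so one of them contains no eigenvalue. The new indices satisfy $a'\ge a$ and $a'+\Delta\le h-3$. The eigenvalues selected in step 4 lie between $-O(\varepsilon_{h-1})$ and $\varepsilon_{a'+\Delta}$, and the others are at least $\varepsilon_{a'}$. This proves (a)–(c) for pass $i+1$.

When the algorithm stops, (b) and (14) show that the error is $O(\varepsilon_{h-2})=O(\mu^\kappa)$. The margin is at least $\mu/2$, because $-\langle b,w_i\rangle\ge\mu/2$ and $\varepsilon_a\ge\varepsilon_{h-3}=\mu$.

By Lemma A.2, a candidate with zero error lies within distance $O(\mu^{\kappa/N})$, where $N$ depends only on the problem. If $\kappa\ge3N$, this distance is at most $\mu^2$ for large $k$. The margin is a Lipschitz function of the candidate, so it remains at least $\mu/4$. Finally, orthogonal projectors at distance less than one have equal ranks. □

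The exponent $\kappa^{-L}$ is far too small for practical use. The theorem shows that, for SDPs, no passage to a subsequence and no second optimization problem is needed.

### 5.3 Termination Criteria

For a feasibility problem with a cold start, we propose to choose a radius $R>0$ and to stop when

$$
\operatorname{rad}(Y^k)\ge R. \tag{15}
$$

The conclusion, that no feasible point has $\|x\|_A<R$, is always correct and can be checked from $Y^k$ using (4). By Theorem 5.1, every infeasible problem meets (15) within

$$
\left\lceil\frac{6R/\alpha}{\varphi(6R/\alpha)}\right\rceil
$$

iterations. If $\gamma>0$, it also does so within $\lceil R/(\alpha\gamma)\rceil$ iterations, whether or not the distance $\gamma$ is attained.

**Remark 5.1.** The support function need not be evaluated. The proof of Lemma 5.1 shows that the same bounds hold if $S_{\mathcal C}(Y^k)$ is replaced in (4) by its upper bound $\sum_{j<k}\langle y^j,z^j\rangle$.

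**Remark 5.2.** For an arbitrary objective, one can run the iteration with $f=0$ alongside the main one. The proofs are unchanged if $\sigma I$ is replaced, in both the algorithm and the norm, by $P+\sigma I$. The two runs then share the coefficient matrix $P+\sigma I+\rho A^TA$.

We now show that these guarantees cannot be improved by more than a constant factor. A *$k$-projection method* is a deterministic rule that is given $A$, evaluates $\Pi_{\mathcal C}$ at $k$ adaptively chosen points, and returns a number. For every nonempty closed convex $\mathcal C$, this number must be a lower bound on $\|x\|_A$ over all feasible $x$. By Remark 5.1, ADMM with the largest radius found so far is such a method.

**Theorem 5.4 (Lower bound).** Fix $k\ge1$ and a $k$-projection method defined in all dimensions.

(i) For all $\gamma_0,\eta>0$, there is a feasibility problem with $\gamma\ge\gamma_0$ on which the method returns at most $(2+\eta)k\gamma_0$.

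(ii) Let $\varphi$ and $E$ belong to any infeasible problem. There is a feasibility problem whose profile is at least $\varphi$ everywhere and on which the method returns at most $3E(k)$.

On every problem in these two classes, ADMM returns at least $\alpha k\gamma_0$ and $\frac\alpha6E(k)$, respectively. The constants in (i) therefore match as $\alpha\to2$.

*Proof.* We use a resisting oracle [NY83]. Let $n=2k+1$ and $m=4k+1$. Let $A$ be $\tau$ times an isometry onto a subspace $\mathcal V$, so that $\|x\|_A/\|Ax\|\to1$ as $\tau\to\infty$.

Fix a unit vector $u_0\in\mathcal V$. When the method submits its $j$-th point $\xi_j$, choose unit vectors $u_j\in\mathcal V$ and $u_j'\in\mathcal V^\perp$ that are orthogonal to $\xi_1,\dots,\xi_j$ and to all vectors chosen earlier. The dimensions allow this. Set

$$
e_{2j-1}=(u_j+u_j')/\sqrt2,\qquad e_{2j}=(u_j-u_j')/\sqrt2 .
$$

For $R_0\ge0$ and $\beta=\gamma_0\sqrt{2k}$, define

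$$
\mathcal C'=\{z:\langle u_0,z\rangle=R_0,\ \ \langle e_1,z\rangle=\beta,\ \ \langle e_{2i}-e_{2i+1},z\rangle=0\ \text{ for }1\le i<k\},
$$

and let $\mathcal C=\mathcal C'\cap e_{2k}^\perp$.

The normals of these equations are mutually orthogonal, so a projection corrects each violated equation separately. Since $\xi_j\perp e_l$ for $l\ge2j-1$, the point $\xi_j$ satisfies the equations with $i\ge j$, as well as $\langle e_{2k},\xi_j\rangle=0$. Hence $\Pi_{\mathcal C}(\xi_j)=\Pi_{\mathcal C'}(\xi_j)$, and this point depends only on vectors chosen by step $j$. The construction is thus consistent, and the method returns the same number for both sets.

The set $\mathcal C'$ contains the point $R_0u_0+\beta\sum_le_l\in\mathcal V$, whose norm is $(R_0^2+4k^2\gamma_0^2)^{1/2}$. The returned number exceeds this value by at most a factor that tends to one as $\tau\to\infty$.

The vector $y=\sum_j(e_{2j-1}-e_{2j})$ lies in $\mathcal V^\perp$, has norm $\sqrt{2k}$, and satisfies $\langle y,z\rangle=\beta$ on $\mathcal C$. Together with the equation involving $u_0$, this gives

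$$
\operatorname{dist}_{\mathcal C}(Ax)\ge\max\{\gamma_0,\ R_0-\|x\|_A\}.
$$

Taking $R_0=0$ proves (i).

For (ii), write $E=E(k)$ and take $\gamma_0=E/k$ and $R_0=2E$. The given profile is nonincreasing and $1$-Lipschitz, and $\varphi(E)\le E/k$. Hence $\varphi(R)\le\max\{\gamma_0,R_0-R\}$ for all $R$. It remains to note that $(R_0^2+4k^2\gamma_0^2)^{1/2}=2\sqrt2E<3E$. □

## 6 Examples

All examples use the cold start, and the parameters $\alpha$, $\rho$, and $\sigma$ are arbitrary.

### 6.1 An Infeasible SDP with No Farkas Certificate

The feasibility problem

$$
\begin{bmatrix}x_1&1&0\\1&x_2&0\\0&0&-x_1\end{bmatrix}\succeq0
$$

is due to Ramana [Ram97]. It is the example on which the differences vanish in [BGSB19, §6.3].

The iterates are block diagonal, with blocks of orders two and one. Among such matrices, the null space of $A^T$ is spanned by

$$
w_1=-\frac1{\sqrt2}\begin{bmatrix}1&0&0\\0&0&0\\0&0&1\end{bmatrix},\qquad w_2=\frac1{\sqrt2}\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},
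$$

and $b=-\sqrt2\,w_2$. The only negative semidefinite matrix of unit norm in this span is $w_1$. The condition $\langle b,w\rangle\le0$ then determines the second vector.

Theorem 5.2(i) therefore shows that $Y^k/\|Y^k\|\to w_1$, and that the normalized component of $Y^k$ orthogonal to $w_1$ converges to $w_2$. The first limit proves that the first row of a feasible matrix vanishes, and the second gives the contradiction $1=0$. Here $d=1$, so the best certified radius grows at least like $\sqrt k$.

### 6.2 The Slowest Divergence

Let $\nu\ge2$, and let $Ax-b$, with $A$ injective, parametrize the matrices $X\in\mathbf S^\nu$ such that

$$
X_{11}=0,\qquad X_{i+1,i+1}=X_{i\nu}\ \ (1\le i\le\nu-2),\qquad X_{\nu-1,\nu}=1 .
$$

This is an infeasible variant of an example in [Stu00]. If $X\succeq0$, then rows $1,\dots,\nu-1$ vanish in turn, which contradicts the last equation.

For $R\ge1$, set $u_\nu=\sqrt R$ and $u_i=\sqrt R\,R^{-2^{\nu-1-i}}$ for $i<\nu$. The matrix $uu^T$ has norm $O(R)$. It satisfies every equation except the first, which it violates by $R^{1-2^{\nu-1}}$. Taking $R=k^{2^{1-\nu}}$ gives $E(k)=O(k^{2^{1-\nu}})$. By Theorem 5.1 and Proposition 5.1,

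$$
\max_{j\le k}\|s^j\|=\Theta\big(k^{2^{1-\nu}}\big).
$$

This is therefore the slowest rate of divergence among infeasible semidefinite feasibility problems of order $\nu$.

### 6.3 An Objective That Hides Infeasibility

Consider the problem

$$
\text{minimize}\quad x_2\qquad\text{subject to}\quad\begin{bmatrix}x_1&1\\1&0\end{bmatrix}\succeq0,\quad x_2\ge0. \tag{16}
$$

We write its constraints as $Ax-b\in\mathcal K$ with $\mathcal K=\mathbf S^2_+\times\mathbf R_+$. It has $p^\star=+\infty$ and $d^\star=0$. The case $\nu=2$ of Section 6.2 gives $E(k)=\Theta(\sqrt k)$.

**Theorem 6.1.** There is a closed convex cone $\mathcal K'\supseteq\mathcal K$ such that replacing $\mathcal K$ by $\mathcal K'$ makes problem (16) feasible and leaves every iterate of Algorithm 1 from the cold start unchanged.

*Proof.* The iteration splits into a matrix block and a scalar block. Write $y^k=(W^k,\eta^k)$, and let $Z^k$ be the matrix block of $z^k-b$.

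*The scalar block.* This block has the fixed point $(0,-1/\rho)$ and starts at $-\frac{\alpha}{\sigma+\rho}(1,1)$. The squared distance between these points is

$$
\frac1{\rho^2}-\frac{\alpha(2-\alpha)}{\rho(\sigma+\rho)}<\frac1{\rho^2}.
$$

The distance does not increase, so the scalar component of $v^k$ is negative and bounded away from zero. Hence $\eta^k\le-c$ for all $k$, for some $c>0$.

*The matrix block.* This block is a feasibility problem started at zero. We denote its iterates by $(x_1^k,V^k)$. Their differences are bounded by Fact 4.1, and Theorem 5.1 gives $V^k=O(\sqrt k)$. Hence $W^k=O(\sqrt k)$. Step 3 of Algorithm 1 gives

$$
Z^k=\begin{bmatrix}\tilde x_1^k&1\\1&0\end{bmatrix}-\alpha^{-1}\delta V^{k+1}, \tag{17}
$$

so that $Z^k_{12}=O(1)$ and $Z^k_{11}=x_1^k+O(1)$. By (6) and $W^k\preceq0$,

$$
\sigma\,\delta x_1^{k+1}+\rho\,\delta V_{11}^{k+1}=-\alpha W_{11}^k\ge0 .
$$

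Thus $W^k_{11}$ is bounded, $V^k_{11}=Z^k_{11}+O(1)$, and $\sigma x_1^k+\rho V_{11}^k$ is nondecreasing. It follows that $Z_{11}^k$ differs from a nondecreasing sequence by $O(1)$.

Let $\bar Z$ be the average of $Z^0,\dots,Z^{k-1}$. Summing (17) gives $\bar Z_{12}=1+O(k^{-1/2})$ and $\bar Z_{22}=O(k^{-1/2})$. Since $\bar Z\succeq0$, we have $\bar Z_{11}\ge c'\sqrt k$ for some $c'>0$ and all large $k$. Hence $Z^k_{11}\ge c'\sqrt k-O(1)$.

The complementarity condition $Z^kW^k=0$ gives

$$
Z^k_{11}W^k_{12}=-Z^k_{12}W^k_{22}=O(\sqrt k).
$$

Therefore $W^k_{12}$ is bounded.

*The larger cone.* Let $x^\circ=(0,t)$. For $t$ large enough,

$$
\langle y^k,Ax^\circ-b\rangle=2W_{12}^k+t\eta^k\le0\qquad\text{for all }k .
$$

Let $\mathcal K'$ be the closure of $\mathcal K+\mathbf R_+(Ax^\circ-b)$. Then $x^\circ$ is feasible for the new problem. Moreover, $y^k\in(\mathcal K')^\circ$, $z^k-b\in\mathcal K'$, and $\langle y^k,z^k-b\rangle=0$. Hence $\Pi_{b+\mathcal K'}(v^k)=z^k$, and the two runs agree by induction. □

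No rule that sees only $P$, $q$, $A$, $b$, the parameters, and the iterates can therefore decide feasibility for all conic programs. The example also shows that the growth condition in Theorem 5.2(iii) cannot be relaxed to $E(k)\ge c\sqrt k$.

## 7 Conclusions

For convex feasibility problems, and for convex quadratic objectives with $p^\star=d^\star>-\infty$, the summed multipliers of one ADMM run determine an exact facial reduction certificate. For feasibility problems, they also give a termination test whose conclusion is always valid. Its worst-case guarantee over all dimensions is optimal up to a constant factor among deterministic projection methods. In the presence of a duality gap the iterates may not determine feasibility, and a second run with zero objective resolves the question.

For general sets the exact certificate is obtained through cluster points, and for SDPs our finite procedure has a very slow guaranteed rate. Whether it can be extracted at a practical rate remains open.

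## Appendix A Supporting Results

**Lemma A.1.** If $P\succ0$, then $p^\star=d^\star>-\infty$.

*Proof.* The function $h(u):=\inf\{f(x):Ax-u\in\mathcal C\}$ is convex, bounded below, and finite on $-\mathcal C$. It is lower semicontinuous because $\mathcal C$ is closed and the sublevel sets of $f$ are compact. Hence $h=h^{**}$ [Roc70, Thm. 12.2]. Since $g(y)=-h^*(-y)$, we obtain $p^\star=h(0)=h^{**}(0)=d^\star$. □

**Lemma A.2.** In the setting of Section 5.2, there are $c,e_0>0$ and an integer $N\ge1$ with the following property. Every candidate with error $e\le e_0$ lies within distance $c\,e^{1/N}$ of a candidate of the same length with zero error.

*Proof.* The Łojasiewicz inequality [BCR98, Cor. 2.6.7] concerns continuous semialgebraic functions $\psi_1,\psi_2$ on a compact semialgebraic set. It states that, if $\psi_2$ vanishes wherever $\psi_1$ does, then $|\psi_2|^N\le c\,|\psi_1|$ for some $c$ and $N$.

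The candidates of a given length form a compact semialgebraic set, on which the error is continuous and semialgebraic. If the error has no zero, it is bounded away from zero, and we take $e_0$ below its minimum. Otherwise we apply the inequality to the error and the distance to its zero set. There are at most $m$ possible lengths, so the constants can be chosen uniformly. □
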